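\documentclass{scrartcl}
\KOMAoptions{paper=letter}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\md}{\mathit{md}}
\newcommand{\PO}{\mathit{PO}}
\newcommand{\fRD}{f_{\mathit{RD}}}
\newcommand{\fA}{f_{\mathit{A}}}
\newcommand{\fCA}{f_{\mathit{CA}}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE Monotonic Randomized Social Choice Functions\\ with Metric Distortion Below 3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform random dictatorship, C2 maximal lotteries, and the best deterministic voting rules all have a metric distortion of $3$. Several randomized social choice functions (RSCFs) beat this bound, but to our knowledge none of them is known to be monotonic, i.e., to ensure that an alternative never loses probability when a voter ranks it higher. We show that monotonicity is compatible with a metric distortion below $3$. Specifically, we give a simple RSCF that is anonymous, neutral, Pareto-optimal, and monotonic, and whose metric distortion is less than $2.946$ for strict preferences and all numbers of voters and alternatives. In this rule, a random voter proposes her favorite alternative and a large supermajority may amend the proposal. Secondly, we give a variant that additionally satisfies $\mathit{SD}$-participation and whose metric distortion is still below $3$, although only by a very small absolute constant. Finally, we prove that monotonicity has a price when only the majority relation is available: every monotonic majoritarian RSCF has a metric distortion of more than $4.0008$ if the number of alternatives is unbounded, whereas C1 maximal lotteries achieve $4$.
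\end{abstract}

\section{Introduction}

A group that has to choose among several alternatives usually asks its members for rankings and passes them to a voting rule. If the rule may use chance, it is called a \emph{randomized social choice function (RSCF)}. There are two common ways of judging such rules. The classical one asks which axioms a rule satisfies. The other one asks how much welfare it loses by seeing only rankings. In the \emph{metric distortion} framework of \citet{ABE18}, the cost of an alternative for a voter is their distance in an unknown metric space, and a rule is judged by the largest possible ratio between its expected social cost and the optimal social cost.

The number $3$ plays a special role in this framework. It is the optimal metric distortion of deterministic rules \citep{GHS20,KK22}, and it is the metric distortion of both the uniform random dictatorship \citep{FFG16,AP17} and C2 maximal lotteries \citep{CRWW24}. \citet{CRWW24} were the first to go below $3$, and the best bound now stands at $2.1248$ \citep{CFH26}. However, \citet{FL24} object that rules built for low metric distortion tend to have few other merits, and they make a case for using established rules instead. This objection leads to a basic question: is the lack of normative appeal an accident of the known constructions, or must a rule give up standard axioms to get below $3$?

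We study this question for \emph{monotonicity}, which requires that an alternative does not lose probability when a voter moves it up. A rule that violates this axiom may punish a candidate for winning over voters. At a metric distortion of $3$, monotonicity is easy to obtain, as the uniform random dictatorship satisfies it. Below $3$, the known rules are built from equilibria of games between the alternatives, such as maximal lotteries and stable lotteries. Equilibria need not respond monotonically to the ballots: in a majority cycle on three alternatives, widening the victory of an alternative \emph{decreases} its probability in the C2 maximal lottery. The rule of \citet{CRWW24} inherits this defect (see Remark~1). Moreover, the stronger axiom of strategyproofness does rule out a metric distortion below $3$ \citep{Gib77,FFG16}. It is thus conceivable that $3$ is a barrier for all monotonic rules.

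\paragraph{Our Contribution.}
We show that there is no such barrier. Our main result is that a simple RSCF, which we call the \emph{amendment rule}, is anonymous, neutral, Pareto-optimal, and monotonic, and has a metric distortion of less than $2.946$ (Theorem~\ref{thm:main}). In this rule, a random voter proposes her favorite alternative. The Pareto-optimal alternatives that beat the proposal by a random quota of at least $\frac78$ are its amendments. If there are any, the proposal keeps a third of the probability. The rest goes to one or two amendments that, on average, no other amendment beats too heavily. The rule computes no equilibrium; maximal lotteries are only used to prove that it is well-defined.

Secondly, we turn to the no-show paradox. We modify the amendment rule so that, in addition to the four axioms above, a voter who joins the election strictly increases the probability of her favorite alternative unless this probability is already $1$. This implies $\mathit{SD}$-participation. The resulting rule has a metric distortion of at most $3-6\cdot10^{-7}$ (Theorem~\ref{thm:part}). This improvement is of no practical size, but it shows that monotonicity and $\mathit{SD}$-participation together do not force a metric distortion of $3$.

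Finally, we consider majoritarian RSCFs, for which \citet{FL24} have shown that the optimal metric distortion is $4$ and is attained by C1 maximal lotteries. We prove that no monotonic majoritarian RSCF attains or approaches this optimum: its metric distortion exceeds $4.0008$ when the number of alternatives is unbounded (Theorem~\ref{thm:maj}).

We do not determine the optimal metric distortion of monotonic RSCFs. In particular, our upper bound is far from the best one known without monotonicity.

\paragraph{Related Work.}

\begin{table}
\centering
\caption{Lower bounds (LB) and upper bounds (UB) on the optimal metric distortion of RSCFs with and without monotonicity, for an unbounded number of alternatives. Entries in bold are new.}
\label{tab:overview}
\begin{tabular}{|c|cc|cc|}
\hline
 & \multicolumn{2}{c|}{Unrestricted} & \multicolumn{2}{c|}{Monotonic}\\
 & LB & UB & LB & UB\\\hline
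All & $2.112$ & $2.1248$ & $2.112$ & $\mathbf{2.946}$\\
Tops-only & $3$ & $3$ & $3$ & $3$\\
Majoritarian & $4$ & $4$ & $\mathbf{4.0008}$ & $5$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:overview} places our results among the known bounds. The general lower bound is due to \citet{CR22}, the one for tops-only rules to \citet{GAX17}, and the upper bound of $5$ is achieved by Copeland's rule \citep{ABE18}. The upper bound of $2.753$ by \citet{CRWW24} was improved to $2.5$ by \citet{Fra26} and \citet{Ye26}. All three rules run a C2 maximal lottery with a fixed probability. Further improvements by \citet{Sha26} and \citet{CFH26} use variants of stable lotteries.

Other papers ask which properties can accompany a low metric distortion. Closest in spirit to ours is the work of \citet{KK23}, who design an anonymous, neutral, and monotonic veto rule with metric distortion $3$. A metric distortion below $3$ is known to be compatible with lotteries of bounded support \citep{CGRW26}, even of support two \citep{SS26}, and with guarantees on sensitivity and differential privacy \citep{SFKY26}. We are not aware of an earlier monotonic RSCF whose metric distortion is bounded away from $3$ independently of the numbers of voters and alternatives. For the axiomatic properties of maximal lotteries, including their failure of monotonicity, we refer to \citet{Fis84} and \citet{BBS22}.

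We borrow several ideas. Combining a random voter with supermajority comparisons at a random quota goes back to \citet{CRWW24}. Our secure sets are relatives of the $\theta$-winning sets of \citet{ELS15}, and we prove their existence by sampling from a maximal lottery, as done by \citet{CRW25} and \citet{CGRW26}. The distance estimates in Lemma~\ref{lem:cost} are those behind the biased metrics of \citet{CR22}. What is new is a way of assembling these parts that preserves monotonicity.

\section{Model}\label{sec:model}

A \emph{preference profile} $R$ consists of a finite set $V$ of $n\geq1$ voters, a finite set $X$ of $m\geq1$ alternatives, and a strict linear order $\succ_v$ on $X$ for each voter $v$. Both sets may vary between profiles. We write $x\succeq_v y$ if $x\succ_v y$ or $x=y$. Let $t_R(x)$ be the number of voters whose favorite alternative is $x$, let $n_{xy}(R)=|\{v\in V\colon x\succ_v y\}|$, and let $s_R(x,y)=n_{xy}(R)/n$. We omit $R$ when it is clear from the context. Note that $s(x,x)=0$ and that $s(x,y)+s(y,x)=1$ for $x\neq y$. Since preferences are linear orders,
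\begin{equation}\label{eq:tri}
s(x,z)\leq s(x,y)+s(y,z)\qquad\text{for all }x,y,z\in X.
\end{equation}
An alternative $x$ \emph{Pareto-dominates} $y$ if $s(x,y)=1$, and $\PO(R)$ is the set of alternatives that are not Pareto-dominated. The \emph{majority relation} is given by $x\succsim_R y$ if and only if $n_{xy}\geq n_{yx}$.

\subsection{Randomized Social Choice Functions}

A \emph{lottery} is a probability distribution on $X$. For a lottery $p$, we let $s(y,p)=\sum_{x}p(x)s(y,x)$. An RSCF $f$ maps each profile $R$ to a lottery $f(R)$, and $f(R,x)$ is the probability of $x$ in this lottery. The \emph{uniform random dictatorship} is given by $\fRD(R,x)=t_R(x)/n$. A lottery $p$ is a \emph{C2 maximal lottery} if $\sum_x p(x)(n_{xy}-n_{yx})\geq0$ for all $y\in X$. Such a lottery exists by the minimax theorem, and it satisfies $s(y,p)\leq\frac12$ for all $y\in X$.

An RSCF is \emph{anonymous} if it is invariant under renaming the voters, \emph{neutral} if it commutes with renaming the alternatives, and \emph{Pareto-optimal} if $f(R,x)=0$ whenever $x\notin\PO(R)$. It is \emph{majoritarian} if it only depends on the majority relation. Our focus is on the following two kinds of axioms.

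\paragraph{Monotonicity.}
We say that $R'$ arises from $R$ by \emph{reinforcing $x$ against $y$} if one voter who ranks $y$ directly above $x$ swaps these two alternatives and nothing else changes. In this case, $n_{xy}$ increases by one, $n_{yx}$ decreases by one, and all other counts stay the same. An RSCF $f$ is \emph{monotonic} if $f(R',x)\geq f(R,x)$ for all such $R$, $R'$, $x$, and $y$.

\paragraph{Participation.}
Let $R^+$ arise from $R$ by adding a voter $v$ with favorite alternative $x$. An RSCF $f$ satisfies \emph{strict positive involvement} if we always have $f(R^+,x)>f(R,x)$ or $f(R^+,x)=f(R,x)=1$. It satisfies \emph{$\mathit{SD}$-participation} \citep{BBH15} if $f(R)$ never strictly stochastically dominates $f(R^+)$ with respect to $\succ_v$. Here, $p$ strictly stochastically dominates $q$ if $p\neq q$ and $\sum_{w\succeq_v y}p(w)\geq\sum_{w\succeq_v y}q(w)$ for all $y\in X$. Taking $y=x$ shows that the first axiom implies the second.

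\subsection{Metric Distortion}

A \emph{metric} is a symmetric function $d\colon(V\cup X)^2\to\mathbb{R}_{\geq0}$ that vanishes on the diagonal and satisfies the triangle inequality. It is \emph{consistent} with $R$ if $x\succ_v y$ implies $d(v,x)\leq d(v,y)$. We normalize the \emph{social cost} as $sc(x)=\frac1n\sum_{v\in V}d(v,x)$ and let $sc(p)=\sum_x p(x)sc(x)$. The \emph{metric distortion} $\dist(f)$ of an RSCF $f$ is the infimum of all $D$ such that $sc(f(R))\leq D\cdot\min_{x\in X}sc(x)$ for all profiles $R$ and all metrics consistent with $R$.

If $z$ is the favorite alternative of voter $v$, then $d(z,o)\leq d(v,z)+d(v,o)\leq2d(v,o)$ for every alternative $o$. Averaging over the voters gives
\begin{equation}\label{eq:rd}
\E_{z\sim\fRD(R)}[d(z,o)]\leq2\,sc(o).
\end{equation}

\section{Analysis of the Amendment Rule}\label{sec:main}

The uniform random dictatorship can only be close to its worst case when almost all voters prefer the optimal alternative to the dictator's favorite. It is therefore natural to replace this favorite by an alternative that beats it by a large supermajority. There are two obstacles. The optimal alternative may beat the replacement just as heavily, and the choice of the replacement has to be monotonic. We address both in Section~\ref{subsec:secure} and then define and analyze our rule in Section~\ref{subsec:rule}.

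\subsection{A Monotonic Substitute for Maximal Lotteries}\label{subsec:secure}

Let $R$ be a profile and let $U\subseteq X$ be non-empty. A set $S\subseteq U$ with $|S|\in\{1,2\}$ is \emph{secure} for $(R,U)$ if
\[
\frac1{|S|}\sum_{w\in S}s_R(c,w)\leq\frac78\qquad\text{for all }c\in U.
\]
For $c\in S$, the left-hand side is at most $\frac12$, so only the challengers $c\in U\setminus S$ matter. We define the lottery $q(R,U)$ as follows: draw a set uniformly at random from the secure sets of minimum cardinality, and return a uniformly random member of it. We write $q(R,U,x)$ for the probability of $x$.

The next proposition shows that this lottery has a weak form of the guarantee of a maximal lottery. Unlike a maximal lottery, it is monotonic, even if an alternative is deleted when it becomes Pareto-dominated.

\begin{proposition}\label{prop:secure}
The following claims hold for all profiles $R$ and non-empty sets $U\subseteq X$.
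\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item There is a secure set for $(R,U)$. Hence, $q(R,U)$ is well-defined and $s(c,q(R,U))\leq\frac78$ for all $c\in U$.
\item Let $R'$ arise from $R$ by reinforcing $x\in U$ against $y\in X$. Suppose that $U'=U$, or that $U'=U\setminus\{y\}$ and $x$ Pareto-dominates $y$ in $R'$. Then $q(R',U',x)\geq q(R,U,x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Claim (1):} Let $p$ be a C2 maximal lottery for the restriction of $R$ to $U$, and draw $a_1$ and $a_2$ independently from $p$. For a voter $v$ and $c\in U$, define
\[
F_v(c)=\sum_{w\colon c\succ_v w}p(w),\qquad
\hat F_v(c)=\tfrac12\,|\{i\in\{1,2\}\colon c\succ_v a_i\}|,
\]
and let $D_v=\max_{c\in U}(\hat F_v(c)-F_v(c))$.

We first bound $\E[D_v]$ for a fixed voter $v$. Divide $[0,1]$ into consecutive intervals of lengths $p(w)$, ordered from $v$'s worst to $v$'s best alternative. We may generate $a_1$ and $a_2$ by drawing independent uniform points $\xi_1,\xi_2\in[0,1]$ and taking the alternatives whose intervals contain them. Almost surely, $c\succ_v a_i$ holds if and only if $\xi_i<F_v(c)$. By distinguishing the three possible values of $\hat F_v(c)$, we get
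\begin{align*}
D_v&\leq\max\big\{\tfrac12-\min(\xi_1,\xi_2),\;1-\max(\xi_1,\xi_2)\big\}\\
&=1-\max(\xi_1,\xi_2)+\max\big\{0,\,|\xi_1-\xi_2|-\tfrac12\big\}.
\end{align*}
Since $|\xi_1-\xi_2|$ has density $2(1-r)$ on $[0,1]$, it follows that
\[
\E[D_v]\leq\frac13+\int_{1/2}^1\Big(r-\frac12\Big)\,2(1-r)\,dr=\frac13+\frac1{24}=\frac38.
\]
By linearity of expectation, there are $a_1,a_2\in U$ with $\frac1n\sum_vD_v\leq\frac38$. For these alternatives and every $c\in U$,
\[
\frac{s(c,a_1)+s(c,a_2)}2=\frac1n\sum_v\hat F_v(c)\leq\frac1n\sum_vF_v(c)+\frac38=s(c,p)+\frac38\leq\frac78.
\]
Thus $\{a_1,a_2\}$ is secure, whether or not $a_1=a_2$.\medskip

\textbf{Claim (2):} Write $s=s_R$ and $s'=s_{R'}$. We make three observations.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{If $S$ is secure for $(R',U')$ and $x\notin S$, then $S$ is secure for $(R,U)$.} Every $w\in S$ differs from $x$, so $s(c,w)\leq s'(c,w)$ for all $c$. This settles all challengers in $U'$. If $y\in U\setminus U'$, then $s(y,w)\leq s'(y,w)\leq s'(x,w)$ for all $w\in S$ by Pareto-dominance. The condition for $y$ hence follows from the one for $x\in U'$.
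\item \emph{If $S$ is secure for $(R,U)$ and $x\in S\subseteq U'$, then $S$ is secure for $(R',U')$.} Every challenger $c\notin S$ differs from $x$, so $s'(c,w)\leq s(c,w)$ for all $w$.
\item \emph{If $\{x,y\}$ is secure for $(R,U)$ and $y\notin U'$, then $\{x\}$ is secure for $(R',U')$.} For $c\in U'\setminus\{x\}$, Pareto-dominance gives $s'(c,x)\leq s'(c,y)$. Therefore $s'(c,x)\leq\frac12(s'(c,x)+s'(c,y))=\frac12(s(c,x)+s(c,y))\leq\frac78$.
\end{enumerate}

We may assume that $q(R,U,x)>0$. If some singleton is secure for $(R,U)$, then $\{x\}$ is one of them. It stays secure by (b), and no other singleton becomes secure by (a), so the claim holds.

Otherwise, (a) shows that no singleton other than $\{x\}$ is secure for $(R',U')$. If $\{x\}$ is, then $q(R',U',x)=1$. If it is not, then (b) and (c) show that every secure pair containing $x$ stays secure, and (a) shows that no pair without $x$ becomes secure. The fraction of secure pairs that contain $x$ therefore does not decrease, and the probability of $x$ is half of this fraction.
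\end{proof}

\subsection{The Rule and Its Guarantees}\label{subsec:rule}

For an alternative $z$ and $\beta\in[0,\frac18]$, we define the set of \emph{amendments} to $z$ by
\[
U_\beta(R,z)=\{w\in\PO(R)\setminus\{z\}\colon s_R(z,w)\leq\beta\}.
\]
These are the Pareto-optimal alternatives that at least a $1-\beta$ fraction of the voters prefer to $z$. The \emph{amendment rule} $\fA$ works as follows.
\begin{enumerate}[leftmargin=*]
\item Draw a voter uniformly at random. Her favorite alternative $z$ is the \emph{proposal}.
\item Draw $\beta$ uniformly at random from $[0,\frac18]$.
\item If $U_\beta(R,z)=\emptyset$, return $z$. Otherwise, return $z$ with probability $\frac13$ and an alternative drawn from $q(R,U_\beta(R,z))$ with probability $\frac23$.
\end{enumerate}
For every $z\in X$, we let $h_z(R)$ denote the lottery that Steps~2 and~3 produce for the proposal $z$. Thus $\fA(R)=\E_{z\sim\fRD(R)}[h_z(R)]$.

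To analyze this rule, we need a bound on the social cost of a lottery over amendments.

\begin{lemma}\label{lem:cost}
Fix a profile, a consistent metric $d$, alternatives $o$ and $z$, and $\beta\in[0,1)$. If $p$ is a lottery with $s(z,x)\leq\beta$ for all $x$ in its support, then
\[
sc(p)\leq sc(o)+s(o,p)\,d(z,o)+\frac{2\beta}{1-\beta}\,sc(o).
\]
\end{lemma}

\begin{proof}
By linearity, it suffices to consider a single alternative $x$ with $s(z,x)\leq\beta$. At least $(1-\beta)n$ voters $u$ have $x\succeq_u z$, and one of them satisfies $d(u,o)\leq sc(o)/(1-\beta)$. Using this voter, we get
\[
d(x,o)\leq d(u,x)+d(u,o)\leq d(u,z)+d(u,o)\leq d(z,o)+2d(u,o)\leq d(z,o)+\frac{2\,sc(o)}{1-\beta}.
\]
Now consider the difference $d(v,x)-d(v,o)$ for an arbitrary voter $v$. It is at most $0$ if $x\succeq_v o$. It is at most $d(v,z)-d(v,o)\leq d(z,o)$ if $o\succ_v x\succeq_v z$. For the remaining voters, it is at most $d(x,o)$. The last two groups together form an $s(o,x)$ fraction of the voters, and the last group forms at most a $\beta$ fraction. Averaging over the voters proves the lemma.
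\end{proof}

We are now ready to prove our main result.

\begin{theorem}\label{thm:main}
The following claims hold for the amendment rule.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $\fA$ is anonymous, neutral, Pareto-optimal, and computable in polynomial time.
\item $\fA$ is monotonic.
\item $\dist(\fA)\leq\frac{137}{48}+\frac43\big(8\ln\frac87-1\big)<2.946$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Claim (1):} The definition does not refer to the names of voters or alternatives. The proposal is a voter's favorite alternative and hence Pareto-optimal, and amendments are Pareto-optimal by definition. For each $z$, the range of $\beta$ splits into at most $m$ intervals on which $U_\beta(R,z)$ is constant. For each interval, the secure sets can be listed by testing all singletons and pairs.\medskip

\textbf{Claim (2):} Let $R'$ arise from $R$ by reinforcing $x$ against $y$. There are only two possible changes to the set of Pareto-optimal alternatives: $x$ may enter it, and $y$ may leave it because $x$ Pareto-dominates $y$ in $R'$. We proceed in three steps.\smallskip

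\emph{Step 1: $h_z(R',x)\geq h_z(R,x)$ for all $z\in X$.} Fix $\beta$, and let $U=U_\beta(R,z)$ and $U'=U_\beta(R',z)$. If $z=x$, then $U'\subseteq U$. Since $x$ gets probability $1$ when there is no amendment and $\frac13$ otherwise, its probability does not decrease. If $z\neq x$ and $x\notin U$, then $x$ has probability $0$ in $R$ for this $\beta$.

Finally, let $z\neq x$ and $x\in U$. The value $s(z,x)$ does not increase, and $s(z,w)$ is unchanged for all $w\neq x$. Hence $U'=U$, or $U'=U\setminus\{y\}$ and $x$ Pareto-dominates $y$ in $R'$. Claim~(2) of Proposition~\ref{prop:secure} applies. Averaging over $\beta$ completes this step.\smallskip

\emph{Step 2: $h_x(R,x)\geq h_z(R,x)$ for all $z\neq x$.} If $s(x,w)\geq\frac18$ for all $w\in\PO(R)\setminus\{x\}$, then $x$ almost surely has no amendment and $h_x(R,x)=1$. Otherwise, let $w\in\PO(R)\setminus\{x\}$ minimize $s(x,w)$, and let $\mu=s(x,w)<\frac18$. The set $U_\beta(R,x)$ is empty exactly if $\beta<\mu$, so
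\[
h_x(R,x)=\tfrac13+\tfrac23\cdot8\mu.
\]
Now consider the proposal $z$. For a fixed $\beta$, the probability of $x$ is at most $\frac23$. It is at most $\frac13$ unless $x\in U_\beta(R,z)$ and $\{x\}$ is secure for $(R,U_\beta(R,z))$. Suppose that this exception occurs. Then $s(z,x)\leq\beta\leq\frac18$, whereas $s(w,x)=1-\mu>\frac78$. This shows that $w\neq z$ and, as $\{x\}$ is secure, that $w\notin U_\beta(R,z)$. Since $w$ is Pareto-optimal, we must have $s(z,w)>\beta$. With \eqref{eq:tri}, we obtain
\[
s(z,x)\leq\beta<s(z,w)\leq s(z,x)+\mu.
\]
The exception thus has probability at most $8\mu$, and $h_z(R,x)\leq\frac13+\frac13\cdot8\mu\leq h_x(R,x)$.\smallskip

\emph{Step 3: Conclusion.} Condition on the voter who makes the proposal. If her favorite alternative is the same in $R$ and $R'$, the probability of $x$ does not decrease by Step~1. Otherwise, her favorite changes from $y$ to $x$, and Steps~1 and~2 give $h_x(R',x)\geq h_x(R,x)\geq h_y(R,x)$. Hence $\fA(R',x)\geq\fA(R,x)$.\medskip

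\textbf{Claim (3):} Fix a profile $R$ and a consistent metric, and let $o$ minimize the social cost. Replacing an alternative by one that Pareto-dominates it does not increase the social cost, so we may assume that $o\in\PO(R)$. Let $p_{z,\beta}=q(R,U_\beta(R,z))$ if $U_\beta(R,z)\neq\emptyset$, and let $p_{z,\beta}$ put all probability on $z$ otherwise. Then $h_z(R)$ returns $z$ with probability $\frac13$ and draws from $p_{z,\beta}$, for a random $\beta$, with probability $\frac23$. Moreover, $s(z,x)\leq\beta$ for every $x$ in the support of $p_{z,\beta}$.

We will show that
\begin{equation}\label{eq:gain}
s(o,h_z(R))\leq\tfrac{89}{96}\qquad\text{for all }z\neq o.
\end{equation}
Let $\sigma=s(z,o)$. If $\beta\geq\sigma$, then $o\in U_\beta(R,z)$, and Claim~(1) of Proposition~\ref{prop:secure} gives $1-s(o,p_{z,\beta})\geq\frac18$. If $\beta<\sigma$, then \eqref{eq:tri} gives $s(x,o)\geq\sigma-\beta$ for every $x$ in the support of $p_{z,\beta}$, so $1-s(o,p_{z,\beta})\geq\sigma-\beta$. For $\sigma\leq\frac18$, it follows that
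\begin{align*}
1-s(o,h_z(R))&\geq\frac\sigma3+\frac23\Big(\frac{1-8\sigma}8+8\int_0^\sigma(\sigma-\beta)\,d\beta\Big)\\
&=\frac1{12}-\frac\sigma3+\frac{8\sigma^2}3=\frac7{96}+\frac83\Big(\sigma-\frac1{16}\Big)^2.
\end{align*}
For $\sigma>\frac18$, it follows that $1-s(o,h_z(R))\geq\frac\sigma3+\frac23(\sigma-\frac1{16})>\frac1{12}$. This proves \eqref{eq:gain}.

We now apply Lemma~\ref{lem:cost} to the alternative $z$ with parameter $0$ and to $p_{z,\beta}$ with parameter $\beta$. Since $d(z,o)=0$ if $z=o$, we obtain for every $z\in X$ that
\[
sc(h_z(R))\leq sc(o)+\frac{89}{96}\,d(z,o)+\frac43\,\E\Big[\frac\beta{1-\beta}\Big]\,sc(o).
\]
Here $\E[\frac\beta{1-\beta}]=8\ln\frac87-1<0.0683$. Averaging over the proposal and using \eqref{eq:rd} yields
\[
sc(\fA(R))\leq\Big(1+\frac{89}{48}+\frac43\Big(8\ln\frac87-1\Big)\Big)\,sc(o),
\]
which is the claimed bound.
\end{proof}

\paragraph{Remark 1.}
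The rule of \citet{CRWW24} is not monotonic. Take three voters with the rankings $a\succ b\succ c$, $b\succ c\succ a$, and $c\succ a\succ b$, and add $K$ copies of each of the six rankings. The C2 maximal lottery is uniform. If a voter with ranking $c\succ b\succ a$ reinforces $a$ against $b$, the probability of $a$ in the C2 maximal lottery drops from $\frac13$ to $\frac15$. Their rule runs this lottery with a fixed positive probability. Its other component coincides with $\fRD$ on both profiles except with probability $O(1/K)$, so it cannot make up for the loss when $K$ is large. The same argument applies to every fixed mixture that gives positive weight to C2 maximal lotteries and whose other component is continuous in the fractions of voters reporting each ranking.

\paragraph{Remark 2.}
The amendment rule keeps the average-case performance of the uniform random dictatorship under the impartial culture model. For fixed $m\geq3$ and $n\to\infty$, there are no amendments with probability tending to $1$, and then $\fA(R)=\fRD(R)$. \citet[Theorem~3]{FL24} show that the expected metric distortion of $\fRD$ on such a random profile converges to $2$. Since both rules have bounded metric distortion, the same holds for $\fA$.

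\section{Participation}\label{sec:part}

We next ask whether the no-show paradox can be avoided as well. The proof of Theorem~\ref{thm:main} does not extend directly. A new voter who likes $x$ best may dislike the partner of $x$ in a secure pair, and she may thereby remove this partner from the set of amendments. Our remedy is to evaluate each set $S$ only on the voters whose favorite alternative is not in $S$. This ignores few voters when all plurality scores are small, and we treat the other case separately.

For a set $S\subseteq X$, let $V_S$ be the set of voters whose favorite alternative is not in $S$, and define
\[
n^S_{xy}=|\{v\in V_S\colon x\succ_v y\}|,\qquad\rho(S)=\sum_{w\in S}\sum_{c\in X}n^S_{cw}.
\]
Let $\delta=\frac1{400}$. We define an auxiliary RSCF $g$. It draws a proposal $z$ from $\fRD(R)$ and, independently and uniformly, four real thresholds
\[
k_0\in[\delta n,2\delta n],\quad k_1\in[6\delta n,8\delta n],\quad k_2\in[\tfrac78n,\tfrac9{10}n],\quad k_3\in[(1-6\delta)n,(1-5\delta)n].
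\]
A set $S\subseteq X\setminus\{z\}$ with $|S|\in\{1,2\}$ is \emph{admissible} if
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $n^S_{zw}\leq k_1$ for all $w\in S$, and
\item every $c\in X\setminus S$ satisfies $\frac1{|S|}\sum_{w\in S}n^S_{cw}\leq k_2$ or $n^S_{cz}\leq k_3$.
\end{enumerate}
The RSCF $g$ then takes one of two branches.
\begin{itemize}[leftmargin=*]
\item \emph{Plurality branch.} If $\max_x t_R(x)>k_0$, return a uniformly random maximizer of $t_R$.
\item \emph{Amendment branch.} Otherwise, return $z$ if no set is admissible. If there are admissible sets, draw one uniformly among those that lexicographically minimize $(|S|,\rho(S))$, and return a uniformly random member of it.
\end{itemize}
Finally, the \emph{cautious amendment rule} is $\fCA=(1-\gamma)\fRD+\gamma g$ with $\gamma=\frac1{200000}$.

\begin{theorem}\label{thm:part}
The following claims hold for the cautious amendment rule.
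\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $\fCA$ is anonymous, neutral, and Pareto-optimal.
\item $\fCA$ is monotonic.
\item $\fCA$ satisfies strict positive involvement and hence $\mathit{SD}$-participation.
\item $\dist(\fCA)\leq3-6\cdot10^{-7}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Fix the proposal and the thresholds. Reinforcing an alternative $x\neq z$, or adding a voter whose favorite is $x$, can only help the sets that contain $x$ and only harm the other sets. The proposal is handled by showing that an admissible set exists whenever some set satisfies (i). The distribution of the proposal and the thresholds changes by $O(1/n)$ in total variation, and the gain of $x$ under $\fRD$ outweighs this change. For the metric distortion, the amendment branch improves on $\fRD$ when almost all voters prefer the optimal alternative to the proposal. In all other cases, $\fRD$ has enough slack to pay for $g$. The full proof is in Appendix~\ref{app:part}.
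\end{proof}

\section{Majoritarian RSCFs}\label{sec:maj}

Lastly, we show that monotonicity is not free for majoritarian RSCFs. Let $\md(a,b)$ be the length of a shortest path from $a$ to $b$ in the majority relation. We use the following result of \citet[Proposition~1]{FL24}: for every majoritarian RSCF $f$, every profile $R$ on at least three alternatives, and every alternative $b$,
\begin{equation}\label{eq:FL}
\dist(f)\geq1+2\sum_{a\in X}f(R,a)\,\md(a,b).
\end{equation}
Our strategy is to construct two majority relations such that an alternative $x$ wins more comparisons in the second one, but \eqref{eq:FL} forces it to have a smaller probability there.

\begin{theorem}\label{thm:maj}
Every monotonic majoritarian RSCF $f$ satisfies $\dist(f)>4.0008$.
\end{theorem}

\begin{proof}
Let $N$ be a multiple of $160$, and let $X$ consist of an alternative $x$ and three disjoint classes $Y$, $Z$, $P$ of size $N$. We define a strict majority relation $T$ as follows.
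\begin{itemize}[leftmargin=*]
\item Within each class, every alternative beats $\frac N2$ or $\frac N2-1$ others.
\item For $A\in\{Y,Z\}$, every alternative in $A$ beats $\frac{41}{80}N$ alternatives in $P$, and every alternative in $P$ loses to $\frac{41}{80}N$ alternatives in $A$.
\item Every alternative in $Y$ beats $\frac{83}{160}N$ alternatives in $Z$, and every alternative in $Z$ loses to $\frac{83}{160}N$ alternatives in $Y$.
\item The alternative $x$ beats all of $Y$ and loses to all of $Z\cup P$.
\end{itemize}
The first condition is met by deleting one vertex from a regular tournament on $N+1$ vertices. The next two are met by indexing the classes modulo $N$ and letting $i$ beat $i+1,\dots,i+k$ in the other class for the appropriate $k$. Let $T'$ agree with $T$, except that $x$ beats all of $Z$. Let $p$ and $p'$ be the lotteries that $f$ chooses for $T$ and $T'$.

We first note that $p'(x)\geq p(x)$. To see this, reverse the comparisons between $x$ and $Z$ one at a time. To reverse the one with $z\in Z$, start with a single voter who ranks $z$ directly above $x$. For each comparison on which she disagrees with the current relation, add two voters who agree with the relation on this comparison and cancel each other on all others \citep{McG53}. This realizes the current relation with all margins equal to one. When the first voter reinforces $x$ against $z$, exactly the desired comparison is reversed, and monotonicity applies.

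Now suppose that $\dist(f)=4+\eta<\infty$. Let $G(a,b)=1$ if $a$ beats $b$, let $G(a,b)=-1$ if $b$ beats $a$, and let $G(a,a)=3$. Then $1+2\md(a,b)\geq4-G(a,b)$, so \eqref{eq:FL} implies that
\begin{equation}\label{eq:G}
\sum_{a\in X}p(a)G(a,b)\geq-\eta\qquad\text{for all }b\in X.
\end{equation}
The same holds for $p'$ and $T'$. The following table shows, for an alternative $a$ in the row class, the average of $G(a,b)$ over all $b$ in the column class. Upper signs refer to $T$ and lower signs to $T'$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cccc}
 & x & Y & Z & P\\\hline
x & 3 & 1 & \mp1 & -1\\
Y & -1 & \leq\frac4N & \frac3{80} & \frac1{40}\\
Z & \pm1 & -\frac3{80} & \leq\frac4N & \frac1{40}\\
P & 1 & -\frac1{40} & -\frac1{40} & \leq\frac4N
\end{array}
\]

For $T$, we add the columns $x$, $Y$, $Z$ with weights $\frac3{160}$, $\frac23$, $\frac13$. The row of $x$ sums to $\frac{187}{480}=-\frac1{160}+\frac{19}{48}$, and every other row sums to at most $-\frac1{160}+\frac4N$. Hence \eqref{eq:G} gives
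\[
-\tfrac{163}{160}\eta\leq-\tfrac1{160}+\tfrac{19}{48}\,p(x)+\tfrac4N,\qquad\text{so}\qquad p(x)\geq\tfrac3{190}(1-163\eta)-\tfrac{11}N.
\]
For $T'$, we add the columns $x$ and $P$ with weights $\frac1{80}$ and $1$. The row of $x$ sums to $\frac1{80}-\frac{78}{80}$, and every other row sums to at most $\frac1{80}+\frac4N$. Hence
\[
-\tfrac{81}{80}\eta\leq\tfrac1{80}-\tfrac{78}{80}\,p'(x)+\tfrac4N,\qquad\text{so}\qquad p'(x)\leq\tfrac1{78}(1+81\eta)+\tfrac5N.
\]
Since $p(x)\leq p'(x)$, letting $N\to\infty$ shows that $234(1-163\eta)\leq190(1+81\eta)$. This means that $\eta\geq\frac{44}{53532}>0.0008$.
\end{proof}

\section{Conclusion}

We have studied whether standard axioms stand in the way of a metric distortion below $3$. For anonymity, neutrality, Pareto-optimality, and monotonicity, they do not: the amendment rule satisfies all four and has a metric distortion of less than $2.946$. One can also add $\mathit{SD}$-participation and stay below $3$ by a very small constant. For majoritarian RSCFs, by contrast, monotonicity excludes the optimal value of $4$.

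The main open problem is to determine the optimal metric distortion of monotonic RSCFs, which lies between $2.112$ and $2.946$. We do not know whether it is strictly larger than the optimum without monotonicity. We also do not know whether a monotonic majoritarian RSCF can beat the bound of $5$ achieved by Copeland's rule, or whether Theorem~\ref{thm:main} can be extended to include independence of clones.

\appendix

\section{Proof of Theorem~\ref{thm:part}}\label{app:part}

Throughout this section, a \emph{set} is a subset of $X\setminus\{z\}$ of size one or two. We write $g_{k,z}(R)$ for the lottery that $g$ returns for fixed thresholds $k=(k_0,k_1,k_2,k_3)$ and a fixed alternative $z$. We start with two lemmas.

\begin{lemma}\label{lem:exist}
Suppose that the thresholds lie in the ranges prescribed for $R$. Then there is an admissible set if and only if some set satisfies (i).
\end{lemma}

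\begin{proof}
Every admissible set satisfies (i). For the converse, let $U=\{w\neq z\colon n_{zw}\leq k_1\}$. Every $c\notin U$, including $c=z$, satisfies $n^S_{cz}\leq n_{cz}\leq n-k_1\leq k_3$ for all sets $S$. Condition (ii) therefore only concerns challengers in $U$. If $U=\emptyset$, every set that satisfies (i) is admissible. Otherwise, Proposition~\ref{prop:secure} yields a secure set for $(R,U)$. It satisfies (i) because it is contained in $U$, and it satisfies (ii) because $k_2\geq\frac78n$.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $R'$ arise from $R$ by reinforcing $x$ against some alternative $y$, or by adding a voter whose favorite alternative is $x$. If $k$ lies in the ranges prescribed for both profiles, then $g_{k,z}(R',x)\geq g_{k,z}(R,x)$ for all $z\in X$.
\end{lemma}

\begin{proof}
The score $t(x)$ does not decrease, and no other plurality score increases. Suppose first that the plurality branch is taken in $R$. Then either $x$ has probability $0$, or the plurality branch is also taken in $R'$, the alternative $x$ remains a maximizer, and no new maximizer appears. If the plurality branch is taken only in $R'$, then $x$ is the unique maximizer there. We may thus assume that the amendment branch is taken in both profiles.\smallskip

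\emph{Case 1: $z=x$.} No set $S$ contains $x$, so $V_S$ can only grow and no count $n^S_{xw}$ decreases. If no set satisfies (i) in $R$, the same therefore holds in $R'$. By Lemma~\ref{lem:exist}, $x$ has probability $1$ if no set satisfies (i) and probability $0$ otherwise, so the claim follows.\smallskip

\emph{Case 2: $z\neq x$.} Define the \emph{value} of a set $S$ as $(|S|,\rho(S))$ if $S$ is admissible and as $\infty$ otherwise. Conditions (i) and (ii) impose upper bounds on counts $n^S_{cw}$ with $c\notin S$ and $w\in S\cup\{z\}$.

If $x\in S$, then $V_S$ can only shrink, and all these counts have $c\neq x$. Hence none of them increases. Neither does $\rho(S)$: a new voter is not in $V_S$, and a swap moves $x$ up by one position and at most one other member of $S$ down by one position. If $x\notin S$, then $V_S$ can only grow, and all these counts have $w\neq x$, as do the counts in $\rho(S)$. Hence none of them decreases. In summary, the values of the sets that contain $x$ do not increase, and the values of all other sets do not decrease.

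We may assume that $g_{k,z}(R,x)>0$. Then $x$ belongs to a set of finite minimum value in $R$, say of size $j$, and $g_{k,z}(R,x)\leq\frac1j$. If the minimum value is smaller in $R'$, all minimizers in $R'$ contain $x$ and have size at most $j$, so $g_{k,z}(R',x)\geq\frac1j$. Otherwise, the minimum value is unchanged. Every minimizer that contains $x$ then remains a minimizer, and no set without $x$ becomes one. In both cases, the probability of $x$ does not decrease.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:part}]
In the amendment branch, all plurality scores are at most $2\delta n$. Hence $|V_S|\geq(1-4\delta)n>k_1$ for every set $S$.\medskip

\textbf{Claim (1):} Anonymity and neutrality are immediate. Proposals and plurality winners are favorite alternatives of some voter and thus Pareto-optimal. Suppose for contradiction that a set $S$ chosen in the amendment branch contains an alternative $x$ that is Pareto-dominated by some $w$. Then $w\neq z$, as otherwise $n^S_{zx}=|V_S|>k_1$.

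Let $S'=(S\setminus\{x\})\cup\{w\}$. Since $x$ is nobody's favorite, $V_{S'}\subseteq V_S$. Moreover, $n^{S'}_{cw}\leq\min(n^S_{cw},n^S_{cx})$ for all $c$. It follows that $S'$ satisfies (i), and that it satisfies (ii) for all challengers $c\notin S\cup S'$. For the remaining challenger $c=x$, we have $n^{S'}_{xw}=0$, so the average in (ii) is at most $\frac n2\leq k_2$. Thus $S'$ is admissible. If $w\in S$, then $|S'|<|S|$. Otherwise, $\rho(S')<\rho(S)$, because $V_S\neq\emptyset$ and every voter ranks $w$ above $x$. Both cases contradict the choice of $S$.\medskip

\textbf{Claim (2):} Let $R'$ arise from $R$ by reinforcing $x$. If no voter's favorite changes, then $\fRD(R')=\fRD(R)$, and Lemma~\ref{lem:fixed} gives $g(R',x)\geq g(R,x)$. Otherwise, the probability of $x$ under $\fRD$ increases by $\frac1n$. If we draw the same voter and the same thresholds in both profiles, the proposals differ with probability $\frac1n$. Lemma~\ref{lem:fixed} thus gives $g(R',x)\geq g(R,x)-\frac1n$. The claim follows since $\gamma\leq\frac12$.\medskip

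\textbf{Claim (3):} Let $R$ have $n$ voters, and let $R^+$ arise by adding a voter with favorite alternative $x$. Then
\[
\fRD(R^+,x)-\fRD(R,x)=\frac{1-t_R(x)/n}{n+1}.
\]
If $t_R(x)=n$, then $\fCA(R,x)=\fCA(R^+,x)=1$. If $\frac n2\leq t_R(x)<n$, then the displayed difference is positive, and $g(R^+,x)=1$ because a strict majority ranks $x$ first in $R^+$.

Finally, let $t_R(x)<\frac n2$. For $0<a<b$, the uniform distributions on $[an,bn]$ and on $[a(n+1),b(n+1)]$ have common mass at least
\[
\frac{bn-a(n+1)}{(b-a)(n+1)}=1-\frac b{b-a}\cdot\frac1{n+1}.
\]
For our four thresholds, $\frac b{b-a}$ equals $2$, $4$, $36$, and $395$. The two distributions of the proposal have total variation distance at most $\frac1{n+1}$. We can therefore couple the random choices for $R$ and $R^+$ so that they all coincide with probability at least $1-\frac{438}{n+1}$. By Lemma~\ref{lem:fixed},
\[
\fCA(R^+,x)-\fCA(R,x)\geq\frac1{n+1}\Big(\frac{1-\gamma}2-438\gamma\Big)>0.
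\]

\textbf{Claim (4):} Fix a profile $R$ and a consistent metric, let $o$ minimize the social cost, and define
\[
\Gamma=\E_{z\sim\fRD(R)}[s(z,o)\,d(z,o)].
\]
Lemma~\ref{lem:cost} with $\beta=0$ gives $sc(z)\leq sc(o)+(1-s(z,o))\,d(z,o)$ for all $z$. Together with \eqref{eq:rd}, this shows that
\begin{equation}\label{eq:slack}
sc(\fRD(R))\leq3\,sc(o)-\Gamma.
\end{equation}
We claim that, for every choice of the thresholds,
\begin{equation}\label{eq:g}
\E_{z\sim\fRD(R)}[sc(g_{k,z}(R))]\leq2.88\,sc(o)+\Gamma/\delta^2.
\end{equation}
Note that the branch taken by $g$ does not depend on $z$.

In the plurality branch, every possible winner $a$ has $t_R(a)>\delta n$. If $a\neq o$, then $\fRD(R,a)>\delta$ and $s(a,o)>\delta$, so $\Gamma\geq\delta^2d(a,o)$. This inequality is trivial for $a=o$. Hence $sc(a)\leq sc(o)+d(a,o)\leq sc(o)+\Gamma/\delta^2$, which implies \eqref{eq:g}.

In the amendment branch, fix $z$ and let $p=g_{k,z}(R)$. Every $x$ in the support of $p$ satisfies $s(z,x)\leq10\delta=\frac1{40}$. This is clear for $x=z$. If $x$ belongs to an admissible set $S$, then at most $k_1\leq8\delta n$ voters in $V_S$ prefer $z$ to $x$. Any further such voter has the other member of $S$ as her favorite, and there are at most $2\delta n$ of these.

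Suppose now that $z\neq o$ and $s(z,o)<\delta$. Then $\{o\}$ satisfies (i), so an admissible set exists by Lemma~\ref{lem:exist}. Let $S$ be any admissible set. If $o\in S$, then $\frac1{|S|}\sum_{w\in S}s(o,w)\leq\frac12$. If $o\notin S$, then $n^S_{oz}>(1-\delta)n-4\delta n\geq k_3$, so (ii) implies that $\frac1{|S|}\sum_{w\in S}s(o,w)\leq\frac9{10}+4\delta=0.91$. Thus $s(o,p)\leq0.91$. It follows that
\[
s(o,p)\,d(z,o)\leq0.91\,d(z,o)+\frac{s(z,o)\,d(z,o)}\delta,
\]
and this inequality also holds if $z=o$ or $s(z,o)\geq\delta$. By Lemma~\ref{lem:cost} with $\beta=\frac1{40}$ and by \eqref{eq:rd},
\[
\E_{z\sim\fRD(R)}[sc(g_{k,z}(R))]\leq\Big(1+1.82+\frac2{39}\Big)sc(o)+\frac\Gamma\delta,
\]
which again implies \eqref{eq:g}.

Finally, $\gamma/\delta^2=0.8\leq1-\gamma$. Combining \eqref{eq:slack} and \eqref{eq:g} therefore gives
\[
sc(\fCA(R))\leq\big(3(1-\gamma)+2.88\gamma\big)\,sc(o)=(3-6\cdot10^{-7})\,sc(o).\qedhere
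\]
\end{proof}

\end{document}
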